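\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Convergence in Harmonic Games]{Convergence in Harmonic Games:\\ A Short Proof via Two-Sided Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Legacci, Mertikopoulos, Papadimitriou, Piliouras and Pradelski proved that follow-the-regularized-leader (FTRL) with an extrapolation step converges to the set of Nash equilibria in every harmonic game. We give a short, elementary proof of this theorem, for the same algorithms and learning rates, and without its smoothness assumption on the regularizers. In a harmonic game, the regrets of all actions sum to zero with fixed positive weights. Regrets that are bounded above are therefore bounded below as well, and it follows in a few lines that \emph{any} sequence of play with bounded regret and vanishing steps approaches equilibrium. One telescoping sum shows that extrapolated FTRL has both properties. The same identity also gives a short proof that FTRL is Poincar\'e recurrent in continuous time.
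\end{abstract}

\maketitle

\section{Introduction}

Bounded regret is a statement about the whole history of play, and it usually says little about the strategies used in a given round. For this reason, convergence to Nash equilibrium tends to require its own argument, adapted to the geometry of the learning algorithm.

Harmonic games are a case in point. They were introduced by Candogan et al.\ \cite{CMOP11}, and generalized by Abdou et al.\ \cite{APSV22}, as the component of a finite game that remains once its potential part is removed. Legacci et al.\ \cite{LMPPP24} showed that continuous-time follow-the-regularized-leader (FTRL) is recurrent in these games, and that an extrapolated discrete-time version, FTRL+, has constant regret. Their main convergence theorem \cite[Theorem~4]{LMPPP24} states that FTRL+ approaches the set of Nash equilibria. Its proof builds an energy from Fenchel couplings and derives a descent inequality from three- and four-point lemmas. It then shows that the energy converges, bounds the score differences with a lemma from \cite{MPP18}, and passes to the limit in the optimality conditions of the choice map, using a continuous selection of subgradients.

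Related results reach stronger or broader conclusions under extra hypotheses. Anagnostides et al.\ \cite{APFS22} had earlier given a regret-based analysis of optimistic mirror descent in games whose regrets have a nonnegative sum. Zhou et al.\ \cite{ZDW25} extended it to weighted sums, and thus to harmonic games. In both papers the passage from small steps to equilibrium needs a regularizer with Lipschitz gradient, which excludes the entropy. Zhang et al.\ \cite{ZAS25} treat variants of regret matching under a weighted Minty condition. Lazarsfeld et al.\ \cite{LBA26} obtain a linear rate for optimistic and extra-gradient FTRL, assuming Legendre regularizers with stable Hessians and a nondegenerate game. None of these results covers the theorem of \cite{LMPPP24} in full generality. This leaves the question:
\begin{center}
\itshape How much does a proof of convergence in harmonic games need to know about the algorithm?
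\end{center}

Very little is needed. Our contributions are the following.
\begin{enumerate}
\item We show that, in a harmonic game, every sequence of play with bounded regret and vanishing steps converges to the set of Nash equilibria (Proposition~\ref{prop:criterion}). The proof is one paragraph long and involves no algorithm or regularizer.
\item We verify both hypotheses for FTRL+ with a single estimate (Theorem~\ref{thm:regret}). This proves the convergence theorem of \cite{LMPPP24} in full, and removes its smoothness assumption (Theorem~\ref{thm:main}).
\item As a by-product, we obtain recurrence in continuous time without passing to a space of score differences (Theorem~\ref{thm:rec}).
\end{enumerate}
The proof of the convergence theorem consists of Appendices~\ref{app:harmonic}, \ref{app:choice} and \ref{app:discrete}, and it uses no outside results.

\section{Preliminaries}

\subsection{Finite games and regret}

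There are $N$ players. Player $i$ has a finite action set $\A_i$, a simplex of mixed strategies $\X_i\subseteq\R^{\A_i}$, and a payoff function $u_i$, extended multilinearly to $\X=\prod_i\X_i$. Each $\R^{\A_i}$ carries a norm $\norm{\cdot}$ with dual $\norm{\cdot}_*$. On profiles we set $\norm{x}^2=\sum_i\norm{x_i}^2$, as in the estimates of \cite{LMPPP24}. The \emph{payoff field} $v_i(x)=(u_i(\alpha;x_{-i}))_{\alpha\in\A_i}$ is polynomial, so we may fix $G_i>0$ with\footnote{If the best constant is zero, a sufficiently small positive one does not affect condition \eqref{eq:rate} below.}
\begin{equation}\label{eq:lip}
\norm{v_i(x')-v_i(x)}_*\le G_i\norm{x'-x}\qquad\text{for all }x,x'\in\X.
\end{equation}

We will mostly work with the \emph{regret field}
\[
r_i(x)=v_i(x)-u_i(x)\one,\qquad \one=(1,\dots,1).
\]
A profile $x$ is a \emph{Nash equilibrium} if $r_{i\alpha}(x)\le0$ for all $i$ and all $\alpha\in\A_i$. Since $u_i(x)=\ip{v_i(x)}{x_i}$, every game satisfies
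\begin{equation}\label{eq:orth}
\ip{r_i(x)}{x_i}=0.
\end{equation}
For a sequence of profiles $p_1,p_2,\ldots\in\X$, the \emph{regret vector} and the \emph{regret} of player $i$ are
\[
R_i(T)=\sum_{n=1}^T r_i(p_n),\qquad
\Reg_i(T)=\max_{q\in\X_i}\sum_{n=1}^T\bigl[u_i(q;p_{-i,n})-u_i(p_n)\bigr]=\max_{\alpha\in\A_i}R_{i\alpha}(T).
\]

\subsection{Harmonic games}

We use the definition of \cite{LMPPP24}, which is adapted from \cite{APSV22}.

\begin{definition}
A game is \emph{harmonic} if there are weights $\mu_{i\alpha}>0$ such that every pure profile $a$ satisfies
\begin{equation}\label{eq:HG}\tag{HG}
\sum_i\sum_{\alpha\in\A_i}\mu_{i\alpha}\bigl[u_i(a)-u_i(\alpha;a_{-i})\bigr]=0.
\end{equation}
We write $\mu_i=(\mu_{i\alpha})_{\alpha\in\A_i}$ and $m_i=\sum_\alpha\mu_{i\alpha}$.
\end{definition}

Taking the expectation of \eqref{eq:HG} over $a\sim x$ gives
\begin{equation}\label{eq:balance}
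\sum_i\ip{r_i(x)}{\mu_i}=0\qquad\text{for all }x\in\X.
\end{equation}
This is the only consequence of harmonicity that we use.

\section{Continuous-time analysis: Conservation laws and recurrence}

A \emph{regularizer} for player $i$ is a continuous function $h_i\colon\X_i\to\R$ that is $K_i$-strongly convex for some $K_i>0$. That is, for all $p,q\in\X_i$ and $t\in[0,1]$,
\[
h_i(tp+(1-t)q)\le t h_i(p)+(1-t)h_i(q)-\tfrac12K_i\,t(1-t)\norm{p-q}^2.
\]
We never assume that $h_i$ is differentiable. Let $H_i=\max h_i-\min h_i$. For a score vector $y_i\in\R^{\A_i}$, the \emph{conjugate} and the \emph{choice map} of $h_i$ are
\[
h_i^*(y_i)=\max_{q\in\X_i}\{\ip{y_i}{q}-h_i(q)\},\qquad
Q_i(y_i)=\argmax_{q\in\X_i}\{\ip{y_i}{q}-h_i(q)\}.
\]
The maximizer is unique, and it is unchanged when a multiple of $\one$ is added to $y_i$. Writing $Q(y)=(Q_i(y_i))_i$, the FTRL dynamics on $\Y=\prod_i\R^{\A_i}$ are
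\begin{equation}\label{eq:FTRLD}\tag{FTRL-D}
\dot y_i(t)=v_i(x(t)),\qquad x(t)=Q(y(t)).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~2]{LMPPP24}}]\label{thm:rec}
In a harmonic game, for almost every initial condition of \eqref{eq:FTRLD}, there are times $t_n\uparrow\infty$ with $x(t_n)\to x(0)$. More precisely, the exceptional scores $y(0)$ form a Lebesgue null subset of $\Y$, and their image under $Q$ is null in $\X$.
\end{theorem}

As in \cite{PS14,MPP18,LMPPP24}, the plan is to combine volume preservation with bounded orbits. The difference is that we drive the scores by $r_i$ instead of $v_i$, which does not alter the play. Then \eqref{eq:orth} conserves each $h_i^*$, which bounds the scores from above, and \eqref{eq:balance} conserves a positive linear form, which bounds them from below. The use of \eqref{eq:orth} to control a potential of the regret vector goes back to Blackwell \cite{Bla56} and to Hart and Mas-Colell \cite{HMC01,HMC03}. The proof is in Appendix~\ref{app:continuous} and is not needed for what follows.

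\section{Discrete-time analysis: From bounded regret to convergence}

\subsection{The algorithm}

Each player has a learning rate $\eta_i>0$ and a coefficient $\lambda_i\in[0,1]$. Starting from $y_{1/2}=y_1=0$, the method of \cite{LMPPP24} sets, for $n=1,2,\dots$,
\begin{equation}\label{eq:FTRL+}\tag{FTRL+}
\begin{aligned}
y_{i,n+1/2}&=y_{i,n}+\eta_i\bigl[\lambda_i v_i(x_n)+(1-\lambda_i)v_i(x_{n-1/2})\bigr],\\
y_{i,n+1}&=y_{i,n}+\eta_i v_i(x_{n+1/2}),
\end{aligned}
\end{equation}
where $x_s=Q(y_s)$ for $s=\frac12,1,\frac32,\dots$. The profiles $x_n$ are the \emph{base states}, and the profiles $x_{n+1/2}$ are the \emph{leading states}. Taking $\lambda_i=0$ gives optimistic FTRL, and $\lambda_i=1$ gives the extra-gradient version. The condition on the learning rates in \cite{LMPPP24} is
\begin{equation}\label{eq:rate}
\eta_i\le\frac{m_iK_i}{2(N+2)M}\quad\text{for all }i,\qquad\text{where }M=\max_j m_jG_j.
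\end{equation}

\subsection{Analysis and results}

Our main tool does not refer to the algorithm.

\begin{proposition}\label{prop:criterion}
Let $p_n$ be any sequence of profiles in a harmonic game. If $\sup_T\Reg_i(T)<\infty$ for every $i$ and $\norm{p_{n+1}-p_n}\to0$, then $p_n$ converges to the set of Nash equilibria.
\end{proposition}

The next theorem supplies both hypotheses.

\begin{theorem}[{cf.\ \cite[Theorem~3]{LMPPP24}}]\label{thm:regret}
Run \eqref{eq:FTRL+} in a harmonic game under \eqref{eq:rate}, and let $C=\sum_j H_j/(\eta_jG_j)$. Then the regret along the leading states $p_n=x_{n+1/2}$ satisfies
\begin{equation}\label{eq:regret}
\Reg_i(T)\le\frac{H_i}{\eta_i}+\frac{G_i\,C}{(N+1)(N+2)}\qquad\text{for all $i$ and $T$},
\end{equation}
and
\begin{equation}\label{eq:path}
\sum_{n=1}^\infty\bigl(\norm{x_{n+1/2}-x_n}^2+\norm{x_{n+1}-x_{n+1/2}}^2\bigr)\le\frac{C}{N+1}.
\end{equation}
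\end{theorem}

\begin{remark}
The bound in \cite{LMPPP24} has $2G_iC/(N+2)$ as its second term, so \eqref{eq:regret} implies it. The regret is displayed there with the index $n$, but the quantity bounded in the proof is $\sum_n\ip{v_i(x_{n+1/2})}{q-x_{i,n+1/2}}$, which is the regret along the leading states. We prove that version, and make no claim about regret along the base states. The convergence theorem below covers both sequences.
\end{remark}

Together, the two statements give the main theorem.

\begin{theorem}[{cf.\ \cite[Theorem~4]{LMPPP24}}]\label{thm:main}
Run \eqref{eq:FTRL+} in a harmonic game under \eqref{eq:rate}, with any regularizers $h_i$ and any coefficients $\lambda_i\in[0,1]$. Then $x_n$ and $x_{n+1/2}$ converge to the set of Nash equilibria.
\end{theorem}

Theorem~\ref{thm:regret} condenses known ideas. Its key estimate \eqref{eq:rvu} is an optimistic regret bound of the type due to Rakhlin and Sridharan \cite{RS13} and Syrgkanis et al.\ \cite{SALS15}. Playing such a bound against a nonnegative sum of regrets is the method of \cite{APFS22} (see also \cite{HAM21}), and weighted versions appear in \cite{LMPPP24,ZDW25,ZAS25}. In regret coordinates, it needs only the elementary Lemma~\ref{lem:choice}, with no Fenchel couplings or identities between them.

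The main simplification is Proposition~\ref{prop:criterion}, which we have not found in the literature. It rests on the observation that \eqref{eq:balance} makes an upper bound on regret two-sided. The conclusion then follows as in Barb\u{a}lat's lemma \cite{Bar59}, by summing over a long window. A window also appears at the end of the proof in \cite{LMPPP24}, inside the optimality conditions of $Q$. Here it is applied to the regrets themselves. This removes the convergence of the energy, the space of score differences, the boundedness lemma of \cite{MPP18}, the subsequences of scores, and the subgradients of $h_i$.

\section{Concluding remarks}

Proposition~\ref{prop:criterion} separates the role of the game from that of the algorithm. It applies unchanged to other learning rules, and to players who use different rules, once bounded regret and vanishing steps are known. The second hypothesis cannot be dropped: cycling through the four pure profiles of Matching Pennies gives bounded regret.

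Like the theorem it reproves, Theorem~\ref{thm:main} asserts convergence to a set. Convergence to a single equilibrium is known under further assumptions \cite{ZDW25,LBA26}. Our argument does not decide whether it holds for all harmonic games and all regularizers.

\appendix
\numberwithin{equation}{section}

\section{Regret in harmonic games}\label{app:harmonic}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Summing \eqref{eq:balance} along the sequence gives
\[
\sum_{i,\alpha}\mu_{i\alpha}R_{i\alpha}(T)=0\qquad\text{for all }T.
\]
By hypothesis, each term is bounded above uniformly in $T$. Each term is minus the sum of the others, so it is also bounded below. As the weights are positive, there is a $B$ with $|R_{i\alpha}(T)|\le B$ for all $i,\alpha,T$. Now fix an integer $\ell\ge1$. The steps vanish and $r_{i\alpha}$ is uniformly continuous on $\X$, so
\[
R_{i\alpha}(n+\ell)-R_{i\alpha}(n)=\sum_{k=1}^{\ell}r_{i\alpha}(p_{n+k})=\ell\,r_{i\alpha}(p_n)+o(1)\qquad\text{as }n\to\infty.
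\]
Hence $\limsup_n|r_{i\alpha}(p_n)|\le 2B/\ell$ for every $\ell$, that is, $r_{i\alpha}(p_n)\to0$. Every limit point of $p_n$ is therefore a Nash equilibrium, and the claim follows because $\X$ is compact.
\end{proof}

\section{Basic properties of the choice map}\label{app:choice}

The following facts are standard. We omit the player index.

\begin{lemma}\label{lem:choice}
If $x=Q(y)$ and $x'=Q(y')$, then:
\begin{enumerate}
\item[(a)] $h^*(y')-h^*(y)+\frac K2\norm{x'-x}^2\le\ip{y'-y}{x'}$;
\item[(b)] $K\norm{x'-x}\le\norm{y'-y}_*$;
\item[(c)] $\max_\alpha y_\alpha\le h^*(y)-h^*(0)+H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f=\ip{y}{\cdot}-h$ is maximized at $x$. So, for $t\in(0,1]$,
\[
f(x)\ge f(tx'+(1-t)x)\ge tf(x')+(1-t)f(x)+\tfrac K2t(1-t)\norm{x'-x}^2.
\]
Subtract $(1-t)f(x)$, divide by $t$, and let $t\to0$. This gives $f(x)\ge f(x')+\frac K2\norm{x'-x}^2$, which is (a), because $f(x)=h^*(y)$ and $f(x')=h^*(y')-\ip{y'-y}{x'}$. Adding (a) to its copy with $y$ and $y'$ exchanged gives $K\norm{x'-x}^2\le\ip{y'-y}{x'-x}$, hence (b). For (c), testing with the pure strategy $\alpha$ gives $h^*(y)\ge y_\alpha-\max h$, while $h^*(0)=-\min h$.
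\end{proof}

\section{Continuous-time analysis}\label{app:continuous}

This appendix uses two classical theorems.
\begin{itemize}
\item \emph{Liouville} \cite[\S16]{Arn89}: the flow of a smooth, bounded, divergence-free vector field on $\R^d$ preserves Lebesgue measure.
\item \emph{Poincar\'e} \cite[\S4.1]{KH95}: if a continuous self-map of a compact metric space preserves a finite Borel measure, then almost every point is the limit of a subsequence of its forward iterates.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Put $z_i(t)=y_i(t)-\bigl(\int_0^tu_i(x(\tau))\,d\tau\bigr)\one$. Then $z(0)=y(0)$, $x(t)=Q(z(t))$, and $\dot z=F(z)$ with $F_i=r_i\circ Q$. The field $F$ is bounded, and it is Lipschitz by Lemma~\ref{lem:choice}(b). It therefore has a global flow $\Theta_t$ on $\Y$.

\smallskip
\emph{Step 1: Compact invariant sets.}
By Lemma~\ref{lem:choice}(a), the difference $h_i^*(z_i')-h_i^*(z_i)$ lies between $\ip{z_i'-z_i}{Q_i(z_i)}$ and $\ip{z_i'-z_i}{Q_i(z_i')}$. Since $Q_i$ is continuous, $\nabla h_i^*=Q_i$. Thus $h_i^*(z_i(t))$ is constant by \eqref{eq:orth}, and $\sum_i\ip{z_i(t)}{\mu_i}$ is constant by \eqref{eq:balance}. The closed sets
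\[
\Y_k=\Bigl\{z\in\Y:\ h_i^*(z_i)\le k\text{ for all }i,\ \ \sum\nolimits_i\ip{z_i}{\mu_i}\ge-k\Bigr\},\qquad k=1,2,\dots,
\]
are therefore invariant, and they cover $\Y$. On $\Y_k$, all coordinates are bounded above by Lemma~\ref{lem:choice}(c), and then bounded below by the linear constraint. So $\Y_k$ is compact.

\smallskip
\emph{Step 2: Volume preservation.}
Write $F_{i\alpha}=v_{i\alpha}\circ Q-u_i\circ Q$. The first term does not depend on $z_i$. The second is unchanged when a multiple of $\one$ is added to $z_i$. Convolution with a mollifier preserves both properties, so the mollified field $F^\varepsilon$ satisfies $\sum_\alpha\partial F^\varepsilon_{i\alpha}/\partial z_{i\alpha}=0$ for each $i$. By Liouville's theorem, its flow satisfies $\int\varphi\circ\Theta^\varepsilon_1=\int\varphi$ for every continuous $\varphi$ with compact support.

As $\varepsilon\to0$, we have $F^\varepsilon\to F$ uniformly, so $\Theta_1^\varepsilon\to\Theta_1$ by Gr\"onwall's inequality. The fields are uniformly bounded, so the integrands are supported in a common compact set. By dominated convergence, $\Theta_1$ preserves Lebesgue measure.

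\smallskip
\emph{Step 3: Recurrence.}
Let $E\subseteq\Y$ be the set of points that are not recurrent under $\Theta_1$. Poincar\'e's theorem on each $\Y_k$ shows that $E$ is null. If $y(0)\notin E$, then $z(t_n)\to z(0)$ for some integers $t_n\uparrow\infty$, and so $x(t_n)\to x(0)$.

Finally, let $Z=\{z:\ip{z_i}{\one}=0\text{ for all }i\}$. The flow commutes with adding multiples of $\one$ to the $z_i$, so $E$ is invariant under these shifts. Hence $Q(E)=Q(E\cap Z)$, and $E\cap Z$ is null in $Z$ by Fubini's theorem. Since $Q$ is Lipschitz and $\dim Z=\dim\X$, the set $Q(E)$ is null in $\X$.
\end{proof}

\section{Discrete-time analysis}\label{app:discrete}

\subsection{Proof of Theorem~\ref{thm:regret}}

Fix $T$, and set
\[
d_{i,n}=\norm{x_{i,n+1/2}-x_{i,n}}^2+\norm{x_{i,n+1}-x_{i,n+1/2}}^2,\qquad S_i=\sum_{n=1}^Td_{i,n},\qquad S=\sum_iS_i.
\]

\smallskip
\emph{Step 1: Replacing scores by regrets.}
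By \eqref{eq:FTRL+}, we have $y_{i,n+1/2}=y_{i,n+1}-\eta_ie_{i,n}$, where
\[
e_{i,n}=\bigl[v_i(x_{n+1/2})-v_i(x_n)\bigr]+(1-\lambda_i)\bigl[v_i(x_n)-v_i(x_{n-1/2})\bigr].
\]
From \eqref{eq:lip}, the inequality $(a+b)^2\le2a^2+2b^2$, and $x_{1/2}=x_1$, we get
\begin{equation}\label{eq:error}
\sum_{n=1}^T\norm{e_{i,n}}_*^2\le2G_i^2S.
\end{equation}
With $R_i$ the regret vector along the leading states, define
\[
z_{i,n}=\eta_iR_i(n-1),\qquad z_{i,n+1/2}=z_{i,n+1}-\eta_ie_{i,n}.
\]
Each $z_{i,s}$ differs from $y_{i,s}$ by a multiple of $\one$, so $x_{i,s}=Q_i(z_{i,s})$ for all $s\ge1$.

\smallskip
\emph{Step 2: One telescoping sum.}
Apply Lemma~\ref{lem:choice}(a) to the two halves of round $n$ and add:
\begin{align*}
h_i^*(z_{i,n+1})-h_i^*(z_{i,n})+\tfrac{K_i}2d_{i,n}
&\le\eta_i\ip{r_i(x_{n+1/2})-e_{i,n}}{x_{i,n+1/2}}+\eta_i\ip{e_{i,n}}{x_{i,n+1}}\\
&=\eta_i\ip{e_{i,n}}{x_{i,n+1}-x_{i,n+1/2}}\\
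&\le\eta_i^2\norm{e_{i,n}}_*^2/K_i.
\end{align*}
The equality is \eqref{eq:orth}, and the last line is Lemma~\ref{lem:choice}(b). Now sum over $n\le T$. Since $z_{i,1}=0$ and $z_{i,T+1}=\eta_iR_i(T)$, Lemma~\ref{lem:choice}(c) and \eqref{eq:error} give
\begin{equation}\label{eq:rvu}
\Reg_i(T)\le\frac{H_i}{\eta_i}+\frac{2\eta_iG_i^2}{K_i}S-\frac{K_i}{2\eta_i}S_i
\le\frac{H_i}{\eta_i}+\frac{G_i}{N+2}S-\frac{(N+2)M}{m_i}S_i.
\end{equation}
The second inequality uses \eqref{eq:rate} and $m_iG_i\le M$.

\smallskip
\emph{Step 3: Summing over the players.}
By \eqref{eq:balance}, \eqref{eq:rvu}, and $m_i\le M/G_i$,
\[
0=\sum_i\ip{R_i(T)}{\mu_i}\le\sum_im_i\Reg_i(T)\le MC+MS-(N+2)MS.
\]
Hence $S\le C/(N+1)$ for every $T$, which is \eqref{eq:path}. Substituting this bound into \eqref{eq:rvu} and dropping the last term gives \eqref{eq:regret}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The leading states have bounded regret by \eqref{eq:regret} and vanishing steps by \eqref{eq:path}. By Proposition~\ref{prop:criterion}, they converge to the set of Nash equilibria. So do the base states, because $\norm{x_n-x_{n+1/2}}\to0$ by \eqref{eq:path}. \qed

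\begin{remark}
Convergence and bounded regret hold from any initialization. Replacing $h_i$ by $h_i-\ip{y_{i,1}}{\cdot}$ reduces to the case $y_1=0$. If $x_{1/2}\ne x_1$, the right-hand side of \eqref{eq:error} gains the constant $2G_i^2\norm{x_1-x_{1/2}}^2$, and Step~3 still bounds $S$ uniformly in $T$.
\end{remark}

\end{document}
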